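# Whether some network favors cooperation is undecidable in multi-player stochastic games

Claude

*Autonomous unpublished manuscript*

## Abstract

Populations alter their environment, and the environment alters the games they play. For such stochastic games, Huang, Cao and Wang derived a weak-selection condition for cooperation that is the same in large well-mixed populations and on regular networks. We ask how far such a condition can be extended. Unless it is a tie, it holds for a fixed policy on every large network under weak selection. Ties admit no general criterion. For every group size $d\ge3$, we design games with environmental feedback in which the excess of cooperators on regular networks of a chosen degree equals, up to a positive factor, any prescribed integer polynomial in cycle counts. This holds at every positive selection intensity. Hence no algorithm decides whether a given game favors cooperation on some network. With two policy features, the unnormalized actor-critic rule almost surely turns any nonzero excess in these games into nearly full cooperation or defection. Finally, for $d\ge16$ and environments that change on the time scale of generations, the undecidability of subgroup tests implies that the best abundance over regular networks cannot even be approximated.

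## 1 Introduction

Theories of cooperation often aim at a rule that tells, from the payoffs and the population structure, which behavior will prevail. Weak selection supplies such rules for imitation on graphs [1]. For aspiration-based updating, the rule does not even depend on the graph [2]. Feedback between behavior and the environment adds a further route to cooperation [3,4].

Huang, Cao and Wang [5] combined this feedback with group interactions and reinforcement learning. Their players revise one at a time and share a policy trained by an actor-critic algorithm. The resulting condition is an average over environmental states, and it coincides on large complete and regular graphs. Later work has studied deterministic limits of related learners [6]. It is natural to seek a refinement that covers all networks and stronger selection.

Some obstacles are known. Weak-selection rankings can change as selection grows [7], and invasion problems on a given graph can be PSPACE-complete [8]. Neither result excludes a criterion, since a given finite population can always be solved in principle. Noncomputability has been shown for basin probabilities of the replicator equation [9], a problem without population structure.

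In the present work, we show that no algorithm decides whether a game in the model of [5] favors cooperation on some network. The mechanism is that a finite environment, which sees only anonymous actions, can produce a coin whose bias is a prescribed function of the network. We then prove that the learning rule of [5] detects this bias, however small it is. A second construction gives undecidability without learning or ties, when the environment is slow and groups are large.

Several tools are borrowed. Encoding Diophantine equations in graph counts goes back to [10,11], and Csóka [12] proved undecidability for local statistics of sparse graphs. Reading network structure from dynamics is studied in [13,14]. Our calculus of monomials is the usual duality for particle systems [15], and the conversion of signed weights into probabilities is in the spirit of Turakainen [16]. The contribution here is the realization of network statistics within the population model and the analysis of the learner.

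## 2 Model and Methods

### 2.1 Model

Fix $d\ge3$ and put $k=d-1$. A *network* $G$ is a connected simple graph on $N<\infty$ vertices with minimum degree at least $k$. Each vertex holds an action, $C$ or $D$, coded as $+1$ or $-1$.

In each step, a uniformly random focal player draws $k$ distinct neighbors uniformly at random. It sees the number $j$ of cooperators among them and the environmental state $s$, and chooses a new action $a$. It earns $\mathrm a_j(s)$ for $C$ and $\mathrm b_j(s)$ for $D$. The environment then moves to $s'$ with probability $\Pr(s'\mid s,a)$.

A *game* consists of finitely many states with rational payoffs and transition probabilities. These data do not depend on $G$ or $N$. When actions are fair coin tosses, the environment must be irreducible and aperiodic, with stationary distribution $d^0$. We call $\Delta_j(s)=\mathrm a_j(s)-\mathrm b_j(s)$ the *gain*.

### 2.2 Methods

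#### 2.2.1 Decision rules

Under the *smoothed best response* with selection intensity $\beta>0$, the focal player cooperates with probability $1/(1+e^{-\beta\Delta_j(s)})$.

Under *learning*, the gain in this formula is replaced by $\theta_t\cdot(\phi_{s,j,C}-\phi_{s,j,D})$, where the $\phi$ are feature vectors. Let $\psi_t$ be the gradient, at $\theta_t$, of the log-probability of the action taken in step $t$. The actor-critic rule [5, Eq. (7)] is

$$
\begin{aligned}
w_{t+1}&=w_t+\alpha_t\,[\,r_{t+1}-\bar R_t+w_t\cdot\psi_{t+1}-w_t\cdot\psi_t\,]\,\psi_t,\\
\theta_{t+1}&=\theta_t+\gamma_t\,(w_t\cdot\psi_t)\,\psi_t .
\end{aligned}\tag{1}
$$

Here $r_{t+1}$ is the focal payoff in step $t$, and $\bar R_t$ is the mean of the earlier payoffs. The step sizes are positive and non-increasing, with $\sum\alpha_t=\sum\gamma_t=\infty$, $\sum(\alpha_t^2+\gamma_t^2)<\infty$ and $\gamma_t/\alpha_t\to0$.

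#### 2.2.2 Abundance of cooperators

Let $x_t$ be the fraction of cooperators. Given the past, the focal player's old action is $C$ with probability $x_t$. The number of cooperators is bounded, so the martingale law of large numbers gives, under either rule,

$$
\frac1T\sum_{t<T}\Big(x_t-\frac{1+a_t}{2}\Big)\to0\quad\text{almost surely}.\tag{2}
$$

Under the smoothed best response, some joint state of population and environment is reachable from all others. Indeed, steer the environment along a fixed path of $N$ transitions while the players revise in a fixed order. The time average of $x_t$ therefore has a deterministic limit $\langle x_C\rangle$. Cooperation is *favored* if $\langle x_C\rangle>1/2$, and defection if $\langle x_C\rangle<1/2$.

## 3 Results

### 3.1 The reach of conditions for cooperation

For the smoothed best response, the condition of [5] is, to leading order, $\xi>0$, where

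$$
\xi=\sum_s d^0(s)\sum_{j=0}^{d-1}\binom{d-1}{j}\frac{\Delta_j(s)}{2^{d+1}}.
$$

A short argument extends it to all networks (SI.1).

**Theorem 1.** *For each game there is a computable constant $c$ such that, under the smoothed best response, on every network and for every $\beta>0$,*

$$
\big|\langle x_C\rangle-\tfrac12-\beta\xi\big|\le c\,\beta\,(\beta+1/N).
$$

*For games with $\xi\ne0$, it is decidable whether some network favors cooperation for all sufficiently small $\beta$.*

This leaves the ties, $\xi=0$. A *prime cycle* is a closed walk that never backtracks, even where it closes, and is not a repetition of a shorter closed walk. Let $X_i$ count the prime cycles of length $i$, up to rotation and reversal. Thus $X_3$ counts triangles.

**Theorem 2.** *Fix $d\ge3$ and a degree $K\ge\max(3,d-1)$. From any integer polynomial $p$ one can compute a game with gains in $\{0,\pm1\}$ and $\xi=0$, an integer $n\ge1$ and a constant $c_0>0$ with the following property. Under the smoothed best response, on every network and for every $\beta>0$,*

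$$
\langle x_C\rangle=\frac12+c_0\,\frac{\tanh^{n+1}(\beta/2)}{N^n}\,F(G),\tag{3}
$$

*where $F(G)=p(N,X_3,\dots,X_r)$ if $G$ is $K$-regular, and $F(G)\le-1$ otherwise. The function $F$ does not depend on $\beta$.*

Equation (3) is exact. With $p=2X_3-1$, a single triangle decides the outcome in an arbitrarily large regular network. Other choices of $p$ rule out any general criterion (SI.2).

**Corollary.** *For such $d$ and $K$, there is a computable sequence of games, with $\xi=0$ and a bounded number of states, each satisfying one of the following under the smoothed best response.*

*(a) Defection is favored on every network, for every $\beta>0$.*

*(b) With probability tending to a positive limit as $N\to\infty$ ($KN$ even), a uniformly random $K$-regular graph favors cooperation for every $\beta>0$.*

*No algorithm decides which case holds. In both cases, every well-mixed population favors defection.*

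Each single network can be checked. It follows that the size of the smallest network favoring cooperation has no computable bound in terms of the game.

### 3.2 The effect of learning

The excess in (3) is tiny, but a learner accumulates evidence without limit (SI.3).

**Theorem 3.** *For any rational $\delta>0$, the game in Theorem 2 can be chosen, together with two-dimensional features, so that the following holds under rule (1). For every network, every $\beta>0$, all step sizes as above and all initial values, the time average of $x_t$ is almost surely eventually*

- *above $1-\delta$ if $F(G)>0$;*
- *below $\delta$ if $F(G)<0$.*

*Consequently, for $\delta<1/2$, no algorithm distinguishes games and features for which the abundance ends above $1-\delta$ on some network from those for which it ends below $\delta$ on all networks.*

In the same games, the smoothed best response keeps $\langle x_C\rangle$ within $\delta$ of $1/2$. The large effect is therefore due to learning.

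### 3.3 Slowly changing environments

A *slow game* runs in continuous time, with each player revising at rate one. Besides the transitions triggered by revisions, the environment makes spontaneous transitions at rational rates that do not depend on $N$. Observed at revision times, this is the model of Section 2.1 with transition probabilities that depend on $N$.

If all gains lie in $[-1,1]$, the smoothed best response keeps $\langle x_C\rangle$ between $x_-=1/(1+e^{\beta})$ and $x_+=1/(1+e^{-\beta})$. No algorithm can tell even these extremes apart (SI.4).

**Theorem 4.** *Fix $d\ge16$ and rationals $\beta>0$ and $0<\delta<(x_+-x_-)/2$. For slow games with gains in $\{0,\pm1\}$, under the smoothed best response, no algorithm distinguishes the following cases.*

*(a) Every $(d-1)$-regular network has $\langle x_C\rangle<x_-+\delta$.*

*(b) Some $(d-1)$-regular network has $\langle x_C\rangle>x_+-\delta$.*

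*This remains true for games whose case is unchanged by all sufficiently small perturbations of the payoffs.*

Theorem 4 uses the undecidability theorem behind the disproof of the Aldous–Lyons conjecture [17,18]. Theorems 1–3 do not.

## 4 Discussion

Under weak selection with a fixed policy, the condition of [5] settles every large network unless it is a tie. No effective refinement, using higher orders or otherwise, can decide for every tie whether some network favors cooperation. With learning, or with a slow environment and large groups, the undecidable difference spans almost the whole available range of abundances.

Our games are designed, may have very many states, and all use environmental feedback. They do not contradict the numerical findings of [5] for standard public goods and snowdrift games. Theorem 3 concerns rule (1) as written, under which $\theta_t$ diverges in our games, whereas the simulations in [5] normalize $\theta_t$. We leave open whether Theorem 4 holds for $4\le d\le15$, and whether some game separates any two non-isomorphic networks.

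# Supporting Information

## SI.1 The first-order condition on arbitrary networks

Let $P_0$ be the transition matrix of the environment under fair actions. There are computable $c_1$ and $\lambda<1$ with $\|\mu P_0^i\|_1\le c_1\lambda^i\|\mu\|_1$ whenever the entries of $\mu$ sum to zero. Given the past, each action has mean at most $\epsilon=O(\beta)$ in absolute value.

Condition on the choices of focal players and co-players up to step $T$. With probability tending to one as $T\to\infty$, all co-players of step $T$ have already revised. Their actions were chosen at distinct times, so the law of $j_T$ is within $k\epsilon$ of $\mathrm{Bin}(k,1/2)$.

Let $\tau$ be the last of these times. The history through step $\tau$ determines $j_T$. Given that history, the later laws of the environment satisfy $\mu_{t+1}=\mu_tP_0+e_t$, where $e_t$ sums to zero and $\|e_t\|_1\le\epsilon$. Hence $\|\mu_T-d^0\|_1=O(\lambda^{T-\tau}+\epsilon)$.

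Since $\Pr(T-\tau=i)\le k/N$, the law of $(s_T,j_T)$ is eventually within $O(\beta+1/N)$ of $d^0\otimes\mathrm{Bin}(k,1/2)$. Also

$$
\mathbb E\,a_T=\mathbb E\tanh(\beta\Delta/2)=\tfrac\beta2\,\mathbb E\,\Delta+O(\beta^2).
$$

Together with (2), this proves the bound, with computable constants.

If $\xi>0$, all large networks favor cooperation for small $\beta$. If $\xi<0$, only networks with $N\le c/|\xi|$ can do so. On each of these, $\langle x_C\rangle$ is a computable rational function of $e^{\beta/m}$, where $m$ is a common denominator of the gains. The sign of $\langle x_C\rangle-1/2$ as $\beta\downarrow0$ is therefore decidable. ∎

## SI.2 Realizing polynomials in cycle counts

### SI.2.1 Observables

Let $\eta_v\in\{0,1\}$ indicate cooperation at $v$, and put $\eta_U=\prod_{v\in U}\eta_v$. Let $P$ be the transition matrix of simple random walk on $G$, and put $y_v=\sum_uP_{vu}\eta_u$.

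For a function $f(\eta)$, let $f^{v,0}$ and $f^{v,1}$ be its values with $\eta_v$ set to $0$ and $1$. Write $\partial_vf=f^{v,1}-f^{v,0}$, and define

$$
\mathsf Df=\sum_v(f-f^{v,0}),\quad
\mathsf Af=\sum_v\partial_vf,\quad
\mathsf Hf=\sum_vy_v\,\partial_vf,\quad
\mathsf Bf=\sum_vy_v\,f^{v,0}.
$$

On monomials,

$$
\mathsf D\eta_U=|U|\eta_U,\quad
\mathsf A\eta_U=\sum_{v\in U}\eta_{U\setminus v},\quad
\mathsf H\eta_U=\sum_{v\in U}y_v\eta_{U\setminus v},\quad
\mathsf B\eta_U=\sum_{v\notin U}y_v\eta_U .
$$

Call $F(G)$ an *observable* if some rational noncommutative polynomial $\mathsf W$ in these operators satisfies $\mathsf W1=F(G)\,1$ on every network. Observables are closed under products and rational linear combinations. Each operator has supremum norm at most $2N$, so every observable has a computable bound $cN^m$.

Let $\Pi_i$ project onto monomials of degree $i$. On functions of bounded degree it is a polynomial in $\mathsf D$. Each operator raises degree by at most one, so we may use the $\Pi_i$ freely.

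**Lemma 1.** *$N$ is an observable. Some observable $g$ vanishes on $K$-regular networks and is at least $1$ on all others. Each $X_i$ agrees with an observable on $K$-regular networks.*

*Proof.* Put $m_u=\sum_vP_{vu}$. Then $\mathsf B1=\sum_um_u\eta_u$, so $\mathsf{AB}1=N$. Also $\Pi_1\mathsf B\eta_u=m_u\eta_u$, which gives the observable

$$
S_1=\mathsf A\Pi_1\mathsf{BB}1-N=\sum_u(m_u-1)^2 .
$$

It vanishes on regular networks. In an irregular network, some vertex $u$ of maximum degree $h$ has a neighbor of smaller degree. Then $m_u\ge1+1/(h(h-1))$, so $S_1\ge N^{-4}$.

On a regular network of degree $K'$, we have $m_u=1$ and, for $u\ne v$,

$$
\begin{aligned}
\Pi_2\mathsf B\eta_v&=\sum_{z\ne v}(1-P_{vz})\,\eta_v\eta_z,\\
\Pi_2\mathsf B(\eta_u\eta_v)&=2(1-P_{uv})\,\eta_u\eta_v,\\
\Pi_1\mathsf H(\eta_u\eta_v)&=P_{uv}(\eta_u+\eta_v).
\end{aligned}\tag{SI.1}
$$

Thus the observable $S_2=\mathsf A\Pi_1\mathsf H\Pi_2\mathsf{BB}1$ equals $2N(1-1/K')$ there. Since $KS_2-2N(K-1)=2N(K'-K)/K'$, we can take

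$$
g=N^4S_1+\big(KS_2-2N(K-1)\big)^2 .
$$

Now let $G$ be $K$-regular. By (SI.1), the operator $\frac K2(2-\Pi_2\mathsf B)$ fixes adjacent pairs and annihilates other pairs. Hence

$$
\mathsf Y=\frac{K}{2(K-1)}\,(2-\Pi_2\mathsf B)\,\Pi_2\mathsf B
\qquad\text{satisfies}\qquad \mathsf Y\eta_v=\eta_vy_v .
$$

Put $\mathsf M=\mathsf H\Pi_2+2\mathsf Y\Pi_1$. Then $\mathsf M(\eta_u\eta_v)=y_u\eta_v+\eta_uy_v$, whether or not $u=v$. So for every matrix $Q$,

$$
\mathsf M(\eta^{\mathsf T}Q\eta)=\eta^{\mathsf T}(PQ+QP)\eta .
$$

We have $\mathsf B1=\eta^{\mathsf T}\eta$ and $\mathsf A\Pi_1(\eta^{\mathsf T}Q\eta)=\operatorname{tr}Q$. Therefore

$$
\mathsf A\Pi_1\mathsf M^i\mathsf B1=2^i\operatorname{tr}P^i .
$$

Finally, the Ihara–Bass formula [19] states that

$$
\sum_{l\mid i}2lX_l=\sum_\lambda\big(z_\lambda^i+z_\lambda'^{\,i}\big)+\frac{(K-2)N}{2}\big(1+(-1)^i\big).
$$

Here $\lambda$ runs over the eigenvalues of $KP$, and $z_\lambda,z'_\lambda$ are the roots of $z^2-\lambda z+K-1$. Each summand is an integer polynomial in $\lambda$. By induction, $X_i$ is a rational linear combination of $N,\operatorname{tr}P,\dots,\operatorname{tr}P^i$. ∎

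### SI.2.2 A coin with a prescribed bias

The environment stores a sign $\sigma$. A *probe* is one step, specified by a threshold $T\in\{0,\dots,k\}$ and exponents $e,e'\in\{0,1\}$. The environment draws a fresh fair sign $\zeta$ and presents the gain $\Delta_j=\zeta\,\mathbf 1[j\ge T]$. After seeing the action $a$, it multiplies $\sigma$ by $\zeta^ea^{e'}$.

Suppose that the action in a probe has conditional mean $\omega\Delta_j$. For the smoothed best response, $\omega=\tanh(\beta/2)$.

**Lemma 2.** *For every nonzero observable $F$, one can compute $n\ge1$, $c>0$, a length $\ell$, and a rational distribution over initial signs and lists of $\ell$ probes, such that the final sign satisfies*

$$
\mathbb E[\sigma\mid\eta]=c^{-1}(\omega/N)^nF(G)\tag{SI.2}
$$

*for every network, every initial configuration $\eta$ and every $\omega\in(-1,1)$. Every list contains a probe with $T=0$.*

*Proof.* Associate with a probe the operator $\mathsf Of(\eta)=\mathbb E[\zeta^ea^{e'}f(\eta')\mid\eta]$, where $\eta'$ is the next configuration. We have $\Pr(a\mid\zeta,j)=(1+a\zeta\omega\mathbf 1[j\ge T])/2$. For focal player $v$, the average of $\Pr(j\ge T)$ over $T=1,\dots,k$ is $\mathbb E[j]/k=y_v$. Averaging $\mathsf O$ over these thresholds gives:

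| $(e,e')$ | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| operator | $1+(\mathsf A/2-\mathsf D)/N$ | $\mathsf A/(2N)$ | $\omega\mathsf H/(2N)$ | $\omega(\mathsf B+\mathsf H/2)/N$ |

Thus $\mathsf D/N$, $\mathsf A/N$, $\omega\mathsf H/N$ and $\omega\mathsf B/N$ are rational combinations of probe operators and the identity.

We can also rescale constant functions. The probe with $T=0$ and $e=e'=1$ multiplies them by $\omega$. The product $(\mathsf A/N)(\omega\mathsf B/N)$ multiplies them by $\omega/N$.

Let $\mathsf W1=F$, and let $n\ge1$ bound the degree of $\mathsf W$. Consider a term of $\mathsf W$ with $m$ factors, of which $m'$ are $\mathsf H$ or $\mathsf B$. Apply its rescaled factors to the constant $(\omega/N)^{n-m}\omega^{m-m'}$. Every term then carries the same factor $(\omega/N)^n$. Expanding gives

$$
(\omega/N)^nF(G)\,1=\sum_ic_i\,\mathsf O_{i,1}\cdots\mathsf O_{i,\ell}\,1,
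$$

with rational $c_i$ independent of $G$ and $\omega$. Here we have padded each product on the right, at least once, with the probe $T=e=e'=0$, which fixes $1$.

Put $c=\sum_i|c_i|$. Choose list $i$ with probability $|c_i|/c$, start from $\sigma=\operatorname{sgn}c_i$, and run its probes from left to right. The Markov property gives (SI.2). ∎

### SI.2.3 The game

*Proof of Theorem 2.* By Lemma 1, $p(N,X_3,\dots,X_r)$ agrees on $K$-regular networks with an observable $\tilde p$. Choose integers $c_2,m$ with $c_2N^m\ge|\tilde p|+1$ on all networks. Then $F=\tilde p-c_2N^mg$ has the required values.

Fix $J\ge1$. The environment repeats the following *round*.

1. It waits one or two steps, with equal probability, at gain $0$.
2. It runs the $\ell$ probes of Lemma 2.
3. It presents the gain $\Delta_j\equiv\sigma$ for one step, and then gain $0$ for $J-1$ steps.

A state records the position in the round and, where needed, the list, $\zeta$ and $\sigma$. Transitions depend only on the state and the action. We keep only reachable states, so the environment is irreducible. Rounds have two consecutive lengths, so it is aperiodic.

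Given the past at the start of a round, each probe action has mean zero, because $\zeta$ is fresh and fair. Actions at gain $0$ also have mean zero. The actions of a round therefore have expected sum $\omega\,\mathbb E\sigma$.

By (2), (SI.2) and the martingale law of large numbers, (3) holds with $c_0=1/(c(2\ell+2J+3))$. This expression has no term linear in $\beta$. Letting $N\to\infty$ in Theorem 1 gives $\xi=0$. ∎

*Proof of the Corollary.* By the Davis–Putnam–Robinson–Matiyasevich theorem [20], there is an integer polynomial $Q$ for which it is undecidable, given $h\in\mathbb N$, whether $Q(h,\cdot)$ has a zero in nonnegative integers. Apply Theorem 2 to

$$
p=1-2X_3-2Q(h,X_4,\dots,X_r)^2 .
$$

This polynomial is odd-valued, and it is positive exactly when $X_3=0$ and $Q=0$. Only its coefficients depend on $h$. Hence $n$, $\ell$ and the number of states stay bounded. Complete graphs contain triangles, so they favor defection. If $Q(h,\cdot)$ has no zero, case (a) holds.

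For a random $K$-regular graph with $K\ge3$, we use three standard facts [21]:

- The numbers of cycles of lengths $i=3,\dots,r$ converge jointly to independent Poisson variables with means $(K-1)^i/(2i)$.
- With probability tending to one, the graph is connected.
- With probability tending to one, no subgraph on at most $r$ vertices has more edges than vertices.

A prime cycle that is not an ordinary cycle traces a subgraph with more edges than vertices. So $(X_3,\dots,X_r)$ has the same Poisson limit, which gives positive mass to every nonnegative integer vector. If $Q(h,\cdot)$ has a zero, case (b) follows. ∎

## SI.3 Analysis of the actor-critic rule

Use the game of SI.2.3, with any payoffs that have the stated gains. Choose $J$ so that $(\ell+2)/(J+\ell+2)<\delta$. Set $\phi_{s,j,D}=0$, and let $\phi_{s,j,C}$ equal $(0,0)$, $(\Delta_j(s),0)$ and $(0,1)$ in parts 1, 2 and 3 of a round. Constants below may depend on the game, $\beta$ and the step sizes.

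Let $\mathbb E_t$ denote expectation given everything before the choice of $a_t$, including $s_t$, $j_t$ and $\theta_t$. Write $\phi_t=\phi_{s_t,j_t,C}$, and let $\pi_t$ be the probability of cooperating. Then $\psi_t=\beta(\mathbf 1[a_t=C]-\pi_t)\phi_t$. This vector is bounded, has at most one nonzero coordinate, and satisfies $\mathbb E_t\psi_t=0$.

Put $z_t=1/\beta$ in probes, $z_t=\sigma/\beta$ in the first step of part 3, and $z_t=0$ otherwise. For $i=1,2$,

$$
\mathbb E_t\big[(r_{t+1}-\bar R_t)\psi_{t,i}\big]=\beta\pi_t(1-\pi_t)\Delta_{j_t}(s_t)\phi_{t,i}=z_t\,\mathbb E_t\psi_{t,i}^2 .
$$

So (1) becomes

$$
\begin{aligned}
w_{t+1,i}&=w_{t,i}+\alpha_t\psi_{t,i}^2(z_t-w_{t,i})+\alpha_t\nu_{t,i}+\alpha_t(w_t\cdot\psi_{t+1})\psi_{t,i},\\
\theta_{t+1,i}&=\theta_{t,i}+\gamma_t\psi_{t,i}^2\,w_{t,i},
\end{aligned}\tag{SI.3}
$$

where $\nu_t$ is bounded and $\mathbb E_t\nu_t=0$. All limits below hold almost surely.

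**The critic is bounded.** The vector $\hat w_t=w_t-\alpha_{t-1}(w_{t-1}\cdot\psi_t)\psi_{t-1}$ is determined before $a_t$. For large $t$, both $|w_{t-1}|$ and $|w_t|$ are $O(1+|\hat w_t|)$. By (SI.3), the increment $\hat w_{t+1}-\hat w_t$ has size $O(\alpha_{t-1}(1+|\hat w_t|))$, and

$$
\mathbb E_t[\hat w_{t+1,i}-\hat w_{t,i}]=\alpha_t(z_t-\hat w_{t,i})\,\mathbb E_t\psi_{t,i}^2+O\big(\alpha_{t-1}^2(1+|\hat w_t|)\big).
$$

Let $V(w)$ be one plus the squared distance from $w$ to $[-1/\beta,1/\beta]^2$. Its gradient is Lipschitz, and $\partial_iV(w)(z_t-w_i)\le0$. Hence

$$
\mathbb E_tV(\hat w_{t+1})\le\big(1+O(\alpha_{t-1}^2)\big)V(\hat w_t).
$$

Since $\sum\alpha_t^2<\infty$, supermartingale convergence shows that $\hat w_t$, and so $w_t$, is bounded. The last two terms in the critic recursion are martingale differences with summable conditional variances. Their series therefore converge.

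**Learning does not stall.** Suppose that $\sum_t\gamma_t\psi_{t,i}^2<\infty$. Then $\theta_{t,i}$ converges, so $|\psi_{t,i}|$ is bounded below whenever $\phi_{t,i}\ne0$. Such a step occurs in every round, and rounds have bounded length. Since $\gamma_t$ is non-increasing with infinite sum, this is a contradiction. Thus

$$
\sum_t\gamma_t\psi_{t,i}^2=\sum_t\alpha_t\psi_{t,i}^2=\infty .
$$

In particular, if $w_{t,i}$ has a nonzero limit, then $\theta_{t,i}$ diverges with the sign of that limit.

We use the following elementary fact. Suppose that $u_{t+1}=u_t+\lambda_t(b_t-u_t)+e_t$, where $\lambda_t\in[0,1]$ eventually, $\sum\lambda_t=\infty$, $b_t\to b$, and $\sum e_t$ converges. Then $u_t\to b$. Indeed, adding $\sum_{i\ge t}e_i$ to both $u_t$ and $b_t$ removes the last term and leaves a weighted average.

For the first coordinate, $z_t=1/\beta$ whenever $\psi_{t,1}\neq0$. So $w_{t,1}\to1/\beta$ and $\theta_{t,1}\to+\infty$.

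**The second coordinate finds the sign of $F$.** Let round $m$ begin at time $t_m$, and put

$$
\omega_m=\tanh(\beta\theta_{t_m,1}/2),\qquad
b_m=\frac{(\omega_m/N)^nF(G)}{c\beta J},\qquad
Z_m=\sum_{t\text{ in round }m}\psi_{t,2}^2\,(z_t-b_m).
$$

Then $b_m\to b=F(G)/(c\beta JN^n)$, and the $Z_m$ are uniformly bounded.

Suppose first that $\theta$ were frozen during the round. Then $\mathbb E_t\psi_{t,2}^2$ would take one value $I_m$, known at the start of the round, in all $J$ steps of part 3. By Lemma 2, the mean of $Z_m$ given the earlier rounds would be

$$
I_m\big(\mathbb E\sigma/\beta-Jb_m\big)=0 .
$$

In fact, $\theta$ moves by $O(\gamma_{t_m}(1+|w_{t_m-1}|))$ during the round, and choice probabilities are Lipschitz in $\theta$. Coupling with the frozen round bounds the true conditional mean of $Z_m$ by the same order.

Since $w_t$ is bounded and $\sum(\alpha_t\gamma_t+\alpha_t^2)<\infty$, the series $\sum_m\alpha_{t_m}Z_m$ converges. The sequence $\alpha_t$ decreases to zero and rounds have bounded length. Hence $\sum_t\alpha_t\psi_{t,2}^2(z_t-b_{m(t)})$ also converges, where $m(t)$ is the round containing $t$.

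The elementary fact now gives $w_{t,2}\to b$. If $F(G)\ne0$, then $\theta_{t,2}$ diverges with the sign of $F(G)$. The probability of cooperating in part 3 tends to $1$ or $0$ accordingly. Part 3 fills more than a fraction $1-\delta$ of each round, so (2) gives the two bounds. The polynomials used in the Corollary give the last assertion of Theorem 3. ∎

## SI.4 Slow environments

A *subgroup test* on $r$ generators is a rational distribution over finitely many challenges. Given permutations $\tau_1,\dots,\tau_r$ of a finite set, a challenge accepts or rejects a point according to which of finitely many specified words fix it. The *value* of the test is the supremum, over all finite sets and permutations, of the probability that a uniform point passes. We use the following theorem.

> **Theorem** ([17, Theorems 7.3 and 7.4], [18]). From a Turing machine one can compute a subgroup test and a rational $\epsilon>0$ such that the value is $1$ if the machine halts, and at most $1-\epsilon$ otherwise.

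In this section, graphs are $k$-regular with $k\ge15$. All constants are computable and independent of the graph. "Far" means at a distance greater than a suitable such constant.

### SI.4.1 Local functions

Let $j_v=\sum_{u\sim v}\eta_u$, and put $\mathsf A_h=\sum_vh(j_v)\partial_v$ for rational-valued $h$. Call $\varphi$ *local* if $\mathsf W\eta_v=\varphi(v)\,1$, for all graphs and vertices, where $\mathsf W$ is a fixed rational polynomial in $\mathsf D$ and the $\mathsf A_h$. A local function is bounded and depends on a ball of bounded radius. Constants are local.

View $\eta_U$ as a set of particles. Let $\mathsf M_{i,l}$ sum over all ways to choose a particle with exactly $i$ occupied neighbors and replace it by $l$ of its unoccupied neighbors.

These operators are available on functions of bounded degree. To see this, take $h(j)=\binom j{l+m}$ and keep the part of $\mathsf A_h$ that changes degree by $l-1$. It performs the replacement with weight $\binom im$. The weights for $0\le m\le k-l$ span all functions of $i\in\{0,\dots,k-l\}$.

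Put

$$
\mathsf R_i=\mathsf M_{i,0},\qquad \mathsf E_l=\mathsf M_{0,l},\qquad \mathsf J_l=\mathsf R_1\mathsf R_2\cdots\mathsf R_{l-1}\mathsf E_l .
$$

Suppose that all nearby neighborhoods induce disjoint unions of complete graphs. Each edge then lies in one maximal clique. From now on, "clique" means maximal clique.

On a single particle at $v$, the operator $\mathsf J_l$ creates $l$ particles and then removes $\binom l2$ edges among them. They must therefore lie in one clique. So $\mathsf J_l$ moves the particle to each other vertex of each $q$-clique through $v$, with weight $(l-1)!\binom{q-2}{l-1}$. By binomial inversion,

$$
\mathsf T_q=\sum_{l=q-1}^{k}(-1)^{l-q+1}\binom{l-1}{q-2}\frac{\mathsf J_l}{(l-1)!}
$$

moves it only within cliques of size $q$, with weight one.

**Lemma 3.** *Under the same assumption, let $q\ge5$. Then $\mathsf T_q$ annihilates adjacent pairs. On a non-adjacent pair it acts as follows, up to terms that are adjacent pairs. It chooses one particle and a clique through it having exactly $q$ vertices not adjacent to the other particle. It moves the chosen particle to another of these vertices, with weight one.*

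*Proof.* Every $\mathsf E_l$ annihilates adjacent pairs. Let $v,u$ be non-adjacent, and let $v$ be replaced by a set $L$ of size $l\ge4$. A nonzero contribution requires at least $\binom l2$ edges in $L\cup\{u\}$.

The vertex $u$ has at most one neighbor in each clique through $v$. Otherwise, two such neighbors $z,z'$ would give the induced path $v,z',u$ in the neighborhood of $z$.

If $L$ meets $m\ge2$ of these cliques, it has more than $m$ non-edges, because $l\ge4$. The vertex $u$ supplies at most $m$ edges, which is too few. Thus $L$ lies in one clique.

If $L$ contains a neighbor of $u$, one edge survives and the final pair is adjacent. Otherwise the one-particle calculation applies to the vertices of the clique that are not adjacent to $u$. ∎

### SI.4.2 Networks that encode permutations

Call a clique a *hub* if it has size $6$, a *link* if it has size $7$, $8$ or $9$, and an *anchor* if it has size $k-4$. A *root* is a vertex in both a hub and an anchor. These two cliques supply all its $k$ neighbors.

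A *route* is a sequence of link sizes. It is followed from hub to hub by crossing links of those sizes. The route of generator $i$ consists of the first $2i-1$ terms of $7,8,7,8,\dots$, then $9$, then the first $2i$ terms in reverse order.

A vertex $v$ is *bad* if it violates one of these conditions.

1. Its neighborhood induces a disjoint union of complete graphs.
2. Each clique through $v$ is an edge, hub, link or anchor. At most one is a hub, and at most one has size above $6$.
3. If $v$ lies in a hub and a clique of size $q>6$, no other vertex of that hub lies in a $q$-clique. Moreover, that $q$-clique has at most two hub vertices if it is a link, and only one if it is an anchor. If $v$ lies in an anchor but no hub, none of its neighbors lies in a link.
4. If $v$ is a root, every generator route and its reverse lead from its hub to a hub with a root.

Put $\mathsf I_q=(\mathsf T_q^2-(q-2)\mathsf T_q)/(q-1)$. Far from violations of conditions 1 and 2, it projects single particles onto vertices of $q$-cliques. Put also $\mathsf I_*=\mathsf I_6\mathsf I_{k-4}$ and $\mathsf U_q=\mathsf I_6\mathsf T_q\mathsf I_6$.

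Apply the following operators to $\eta_v$, and then apply $\mathsf R_0$ to sum the coefficients. The resulting local functions detect violations.

| Condition | Operators |
|---|---|
| 1 | $\mathsf R_0\mathsf R_2\mathsf E_3$ |
| 2 | $\mathsf T_q$ for forbidden $q$; $\ (\mathsf T_6/5-1)\mathsf T_6$; $\ \big(\sum_{q>6}\frac{\mathsf T_q}{q-1}-1\big)\sum_{q>6}\mathsf T_q$ |
| 3 | $\mathsf I_q\mathsf T_6\mathsf I_q$ for $q>6$; $\ \mathsf U_{k-4}$; $\ \mathsf U_q^2-\mathsf U_q$ and $\mathsf I_q\mathsf E_1(1-\mathsf I_6)\mathsf I_{k-4}$ for $q=7,8,9$ |
| 4 | $\mathsf I_*-\mathsf I_*\mathsf T_6\mathsf T_{q_m}\cdots\mathsf T_6\mathsf T_{q_1}\mathsf T_6\mathsf I_*$ for each required route $q_1,\dots,q_m$ |

Row 1 counts induced three-vertex paths in the neighborhood twice. Row 2 counts edges in forbidden cliques, and surplus cliques at neighbors. In row 3, $\mathsf U_q^2-\mathsf U_q$ gives $(h-1)(h-2)$ at a hub vertex of a link with $h$ hub vertices, and the other entries count forbidden edges. Row 4 gives $1$ or $0$ according as the route fails or succeeds.

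Let $\varphi_i$ be the sum of the functions in row $i$. Let $B_i$ be the set of vertices violating one of the first $i$ conditions, with $B_0=\emptyset$. Far from $B_{i-1}$, the function $\varphi_i$ is a nonnegative integer, and a violation of condition $i$ makes it positive at that vertex or a neighbor. Only $O(|B_{i-1}|)$ vertices are not far from $B_{i-1}$. Hence

$$
|B_i|\le(k+1)\sum_v\varphi_i(v)+O(|B_{i-1}|).
$$

By induction, a positive combination $\varphi$ of the $\varphi_i$ satisfies $\sum_v\varphi(v)\ge|B_4|$. It vanishes if no vertex is bad.

**Testing whether a word fixes a root.** Concatenate the routes of the word's letters, using reversed routes for inverses. Cancel equal consecutive sizes, which does not change the endpoint. If nothing remains, use $\mathsf I_*$. Otherwise, for the reduced route $q_1,\dots,q_m$, put $\hat{\mathsf T}=\mathsf T_5+\mathsf T_6$ and

$$
\Lambda=\frac1{2(k-5)}\,\mathsf I_*\mathsf R_1\mathsf E_1\,\mathsf T_{q_m}\hat{\mathsf T}\cdots\hat{\mathsf T}\,\mathsf T_{q_1}\,\mathsf E_2\mathsf I_* .
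$$

We claim that, far from bad vertices, $\Lambda\eta_v=\eta_v$ if $v$ is a root fixed by the word, and $\Lambda\eta_v=0$ otherwise.

After $\mathsf E_2$, each non-adjacent pair has a *marker* in the anchor of $v$ and a *traveler* in its hub. Adjacent pairs, here and later, are annihilated by the next operator. By Lemma 3 the marker does not move during the route, since at least $k-5\ge10$ vertices of its anchor are not adjacent to the traveler. For the same reason the traveler never moves within an anchor.

The marker is adjacent to no link vertex and to at most one vertex of any hub. So $\mathsf T_{q_i}$ and $\hat{\mathsf T}$ carry the traveler along the route with weight one. It ends on the vertices of the last link other than its entry point.

At this stage neither particle is on a root. Thus $\mathsf I_*\mathsf R_1\mathsf E_1$ gives twice the sum over roots adjacent to both. The only root adjacent to the marker is $v$, and the traveler is adjacent to $v$ exactly when it lies in the hub of $v$. There are $k-5$ marker positions, which proves the claim.

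**Lemma 4.** *From a Turing machine one can compute a rational $\kappa>0$ and a local function with vertex average $F(G)$ such that $F\ge\kappa$ on some $k$-regular network if the machine halts, and $F\le-\kappa$ on all of them otherwise.*

*Proof.* Boolean combinations of the word tests are polynomials in the operators $\Lambda$. So some local function $\chi$ has the following values far from bad vertices: the passing probability minus $1-\epsilon$ at a root, and $0$ elsewhere.

Suppose the machine does not halt. Routes are reversible, so they define partial injections on the set of roots far from bad vertices. Extend these to permutations of that set. At all but $O(|B_4|)$ roots, the words of the test act as their routes do. The value is at most $1-\epsilon$, so

$$
\sum_v\chi(v)\le c_3|B_4|\le c_3\sum_v\varphi(v)
$$

for a constant $c_3$ computable from the test.

Suppose the machine halts. Choose permutations of a finite set $\Omega$ that pass with probability at least $1-\epsilon/2$. For each $z\in\Omega$, take hubs $(z,0),\dots,(z,2r)$, joined in a path by links of sizes $7,8,7,\dots$. Join $(z,2i-1)$ to $(\tau_iz,2i)$ by a link of size $9$, and attach an anchor to $(z,0)$. Each attachment identifies one vertex of the link or anchor with a vertex of the hub, and no vertex is used twice.

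Every triangle lies within one of these cliques, and all degrees are at most $k$. Take copies of this graph indexed by $\{0,1\}^k$. Join two copies of a vertex $v$ when their indices differ in exactly one coordinate and that coordinate is at most $k-\deg v$. The new edges lie in no triangle.

The resulting graph is $k$-regular and has no bad vertex. Its fraction $\rho>0$ of roots depends only on $r$ and $k$, and $\chi$ has average at least $\rho\epsilon/2$. Some connected component has at least this average.

Take $\kappa=\rho\epsilon/4$ and the local function $\chi-c_3\varphi-\kappa$. ∎

### SI.4.3 The slow game

*Proof of Theorem 4.* Let $x=N^{-1}\sum_v\eta_v$. Lemma 4 gives $\mathsf Wx=F(G)\,1$. While the gain is $\Delta\in\{0,\pm1\}^{k+1}$, the population has generator

$$
\mathsf L_\Delta=-\mathsf D+\tfrac12\mathsf A+\tfrac\omega2\mathsf A_\Delta,\qquad\omega=\tanh(\beta/2).
$$

These generators span $\mathsf D$ and all $\mathsf A_h$. So $\mathsf W$ is a polynomial in them with computable coefficients.

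Holding a gain for an exponential time of rate $\lambda$ applies the Markov operator $\mathsf S=\lambda(\lambda-\mathsf L)^{-1}$. Since $\lambda(\mathsf S-1)f=\mathsf Lf+\mathsf S\mathsf L^2f/\lambda$,

$$
\|\lambda(\mathsf S-1)f'-\mathsf Lf\|_\infty\le2\lambda\|f'-f\|_\infty+\|\mathsf L^2f\|_\infty/\lambda .
$$

If $f$ is a fixed product of generators applied to $x$, then $\|\mathsf L^2f\|_\infty$ is bounded independently of $G$. We can therefore approximate $\mathsf Lf$ by first choosing $\lambda$ large and then approximating $f$. Induction on the number of factors yields rational $c_i$ and products $\mathsf S^{(i)}$ of such Markov operators with

$$
\Big\|\sum_ic_i\mathsf S^{(i)}x-F(G)\Big\|_\infty\le\kappa/2\quad\text{for all }G.
$$

Put $c=\sum_i|c_i|$. In one *trial*, the environment chooses $i$ with probability $|c_i|/c$ and runs the phases of $\mathsf S^{(i)}$. It then presents the gain $\mathbf 1[j\ge T]$, with $T$ uniform in $\{1,\dots,k\}$, until the next revision. The resulting action $a$ has conditional mean $\omega x$, and the trial outputs $a\operatorname{sgn}c_i$.

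If $|F(G)|\ge\kappa$, the mean output has the sign of $F(G)$ and magnitude at least $\omega\kappa/(2c)$, from every initial configuration. By Azuma's inequality, the majority $\sigma$ of a fixed odd number of trials has the sign of $F(G)$ with probability at least $1-\delta/4$.

The environment then holds the gain $\Delta\equiv\sigma$ for an exponential time of mean $J$, and starts again. During this phase, $\mathbb Ex$ relaxes at rate one to $x_+$ or $x_-$, according to $\sigma$. The trials have bounded mean duration. For large $J$, therefore, $\langle x_C\rangle$ is within $\delta/2$ of $x_+$ if $F(G)\ge\kappa$, and of $x_-$ if $F(G)\le-\kappa$. By Lemma 4, distinguishing (a) from (b) would solve the halting problem.

Finally, perturb each payoff by at most $\epsilon'$, so that each choice probability changes by at most $\beta\epsilon'$. Couple a perturbed and an unperturbed trial with the same clocks. By Grönwall's inequality, they disagree at a given vertex at time $t$ with probability at most $\beta\epsilon'e^{kt}$. The phase durations do not depend on $G$, so the mean output changes by $o(1)$ as $\epsilon'\to0$, uniformly in $G$. The choice probabilities in the long phase also change by $o(1)$. Both cases therefore persist for small $\epsilon'$. ∎
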